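\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Universal Formulas for Safe Stabilization of Non-Affine Systems, with the Exact Number of Laws for a Polynomial Scalar Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend universal formulas for safe stabilization to systems that are not affine in the control. Suppose that a scalar input enters through a polynomial of degree at most $d$, and that a control Lyapunov function (CLF) and $N-1$ control barrier functions (CBFs) impose strict inequalities with a common solution at every nonzero safe state. We construct $K=N\lfloor d/2\rfloor+1$ explicit continuous feedback laws such that, at each of these states, at least one law satisfies all the inequalities. Hysteresis switching among them gives safety and asymptotic stability. No universal family of continuous laws is smaller. If the laws may be tailored to a system of dimension $n$, the exact worst-case number is $\min\{n+1,K\}$. For $N\ge2$, universal formulas by radicals exist if and only if $d\le4$. We then consider arbitrary continuous dynamics with any number of inputs, unconstrained or confined to a continuous image of a cube. We assume that the barrier gains are locally Lipschitz and that each convex combination of the inequalities is solvable. A single closed-form dynamic feedback with $N+1$ states then achieves safe stabilization from every strictly safe state. It enforces the inequalities in integrated form, up to any prescribed tolerance, by means of an oscillating input.
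\end{abstract}

\section{Introduction}\label{sec:introduction}

Control Lyapunov functions (CLFs) and control barrier functions (CBFs) turn stability and safety into state-dependent inequalities on the input \cite{artstein,ames}. A universal formula produces a feedback from the data of those inequalities, without further design for the particular system.

\paragraph*{Universal Formulas for Affine Inequalities}
Sontag's formula \cite{sontag} treats one inequality. Wang and Krsti\'c \cite[Thm.~2]{wk} treat a CLF and a CBF for a single-input control-affine system. They show that whenever the two inequalities are compatible, a closed-form law, continuous away from the origin, satisfies both. For control-affine systems with several inputs, smooth laws are obtained from weighted centroids \cite{ong19,ong26} and, for any number of inequalities, from strictly convex minimization \cite{mestres}. Under further conditions, a CLF and a CBF can also be merged into one function to which Sontag's formula applies \cite{wk2}.

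\paragraph*{Beyond Affinity: How Many Laws?}
All of these results rely on the convexity of the set of admissible inputs. If the input enters quadratically or cubically, this set can have several components, which appear, merge, and vanish as the state moves. A continuous feedback may then fail to exist, as is known already for stabilization alone \cite{ss,sontag99}. Two questions arise. How many continuous laws are needed, and can they be written down? And can a single formula succeed if the controller has internal states?

\paragraph*{Contributions}
Let $N$ count the inequalities, one from a CLF and $N-1$ from CBFs.
\begin{enumerate}[(i)]
\item For a scalar input entering with degree at most $d$, we give two universal families of $K=N\lfloor d/2\rfloor+1$ laws. Wherever the inequalities are compatible, each family contains a law satisfying all of them (Theorem~\ref{thm:2}). The first family is continuous and in closed form in the roots of the constraints. The second is infinitely differentiable in their coefficients. The setting of \cite[Thm.~2]{wk} is $d=1$, $N=2$, where $K=1$.
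\item In the same setting, we prove that $K$ is optimal for all $N$ and $d$, and that $\min\{n+1,K\}$ is the exact worst-case number for system-specific designs in dimension $n$. For $N\ge2$, radicals suffice exactly when $d\le4$ (Theorem~\ref{thm:1} and Corollary~\ref{cor:opt}).
\item For continuous dynamics with any number of inputs, we give one closed-form dynamic safe stabilizer (Theorem~\ref{thm:3}). It requires locally Lipschitz barrier gains, an input set such as $\R^m$ or a continuous image of a cube, and the solvability of each convex combination of the inequalities. The last condition can hold where no input satisfies all the inequalities. Accordingly, they are enforced in integrated form, but the state never leaves the safe set.
\end{enumerate}

\paragraph*{Comparison with Prior Work}
The closest non-affine formulas that we know are those of Belhadjoudja et al.\ \cite{cardano}. They cover one CLF inequality whose input-dependent part is $\pm u^3+\beta u$, $-u^2+\beta u$, or $-u^4+\beta u$. We allow any degree, any number of inequalities, and leading coefficients that vanish or change sign. For $d=1$, our static laws are centroids, as in \cite{ong19,ong26}, so their novelty lies in $d\ge2$. Continuous time-varying stabilizers for non-affine systems with a CLF are shown to exist in \cite{coron,karafyllis}, without a universal formula. The explicit oscillatory feedback of \cite{scheinker} gives semiglobal practical stability. The non-affine CBF method of \cite{safari} uses predicted flows, whereas our laws use only the data at the current state.

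Several ideas are borrowed. Counting continuous branches is the viewpoint of \cite{smale} for algorithms and of \cite{baryshnikov} for feedback. Our smooth family rests on a classical property of zeros of orthogonal polynomials \cite[Ch.~III]{szego}, and hysteresis switching is standard \cite{morse}. The dynamic formula combines relaxed controls \cite{artstein}, dense search \cite{martensson}, Blackwell's weighting of accumulated violations \cite{blackwell}, and gains of funnel type \cite{funnel}.

\paragraph*{Organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the lower bound, the static formulas, and the dynamic formula. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\textit{Notation}: The Euclidean norm is $|\cdot|$, and $\sat(s):=\min\{1,\max\{0,s\}\}$. We write $\mathcal K$ for the continuous, strictly increasing functions on $\R_{\ge0}$ that vanish at $0$, and $\mathcal K^e_\infty$ for the increasing homeomorphisms of $\R$ that fix $0$. The set of probability vectors $\nu=(\nu_0,\dots,\nu_{N-1})$ is $\Delta$.

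We study
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $f$ is continuous and $f(0,0)=0$. A \textit{single-input system of degree $d\ge1$} has $m=1$ and
\begin{equation}\label{eq:poly}
f(x,u)=g_0(x)+g_1(x)u+\dots+g_d(x)u^d .
\end{equation}
Any of the continuous vector fields $g_l$ may vanish.

Let $V\in C^1(\R^n)$ be positive definite and proper, and let $\alpha\in\mathcal K$. For $1\le i\le N-1$, let $h_i\in C^1(\R^n)$ satisfy $h_i(0)>0$, and let $\alpha_i\in\mathcal K^e_\infty$. The safe set and the strictly safe set are
\begin{equation*}
\C:=\{x:h_i(x)\ge0\ \forall i\},\quad \C^\circ:=\{x:h_i(x)>0\ \forall i\}.
\end{equation*}
With
\begin{align*}
F_0(x,u)&:=\nabla V(x)\cdot f(x,u)+\alpha(|x|),\\
F_i(x,u)&:=-\nabla h_i(x)\cdot f(x,u)-\alpha_i(h_i(x)),
\end{align*}
the CLF and CBF inequalities are
\begin{equation}\label{eq:ineq}
F_i(x,u)<0,\qquad i=0,\dots,N-1 .
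\end{equation}

\begin{definition}[Compatibility]\rm
Let $\Omega(x)$ be the set of inputs satisfying \eqref{eq:ineq}. The inequalities are \textit{compatible} at $x$ if $\Omega(x)\ne\emptyset$. The open set of such states is denoted by $\mathcal X$.
\end{definition}

\begin{definition}[Complete family]\rm
Functions $k_1,\dots,k_q$ form a \textit{complete family} on a set of states if, at every $x$ in that set, $k_j(x)\in\Omega(x)$ for some $j$.
\end{definition}

For \eqref{eq:poly}, the tuple $p(x):=(F_i(x,\cdot))_{i=0}^{N-1}$ consists of polynomials of degree at most $d$. We identify any such tuple $p$ with its coefficients and set
\begin{equation*}
\Omega(p):=\{u:p_i(u)<0\ \forall i\},\quad \mathcal P:=\{p:\Omega(p)\neq\emptyset\}.
\end{equation*}
The set $\mathcal P$ is open in $\R^{N(d+1)}$.

\begin{definition}[Universal family]\rm
Functions $k_1,\dots,k_q:\mathcal P\to\R$ form a \textit{universal family} if, for every $p\in\mathcal P$, some $k_j(p)$ lies in $\Omega(p)$.
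\end{definition}

A universal family yields the complete family $k_j(x):=k_j(p(x))$ on $\mathcal X$ for every system \eqref{eq:poly}. We say that a function is given \textit{by radicals} if it is computed by a finite, loop-free program using constants, arithmetic operations, principal complex roots, real and imaginary parts, and branching on signs.

Since $F_0(0,\cdot)=0$, the origin is excluded from the domain of our controllers. Closed-loop solutions need not be unique, and our statements cover all of them. A state that reaches the origin in finite time is continued by $x=0$, $u=0$.

\textit{Problem Statement:} Find a smallest universal family of continuous laws, and use it to stabilize the origin safely. Then find a safe stabilizer for the general system \eqref{eq:sys} that can operate even at states where \eqref{eq:ineq} has no solution.

\section{Main Results}\label{sec:main}

\subsection{A Necessary Number of Feedback Laws}

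Throughout, let
\begin{equation}\label{eq:K}
K:=N\lfloor d/2\rfloor+1 .
\end{equation}

\begin{lemma}\label{lem:1}
For $p\in\mathcal P$, the open set $\Omega(p)$ has at most $K$ connected components.
\end{lemma}

\begin{proof}
No $p_i$ is the zero polynomial. A bounded component of $\{p_i\ge0\}$ is either an interval whose two endpoints are roots, or a single root of even multiplicity. Hence there are at most $\lfloor d/2\rfloor$ such components. Each bounded component of $\R\setminus\Omega(p)=\bigcup_i\{p_i\ge0\}$ contains one of them, for some $i$. Thus $\R\setminus\Omega(p)$ has at most $K-1$ bounded components, and the claim follows.
\end{proof}

Since a controller needs only one admissible input, it is not evident that all these components must be paid for. The first theorem shows that they must, once the state dimension is at least $K-1$.

\begin{theorem}\label{thm:1}
For all $n,N,d\ge1$, there is a single-input system of degree $d$ on $\R^n$, with smooth $f,V,h_1,\dots,h_{N-1}$, such that \eqref{eq:ineq} is compatible at every $x\ne0$ and every complete family of continuous laws on $\C\setminus\{0\}$ has at least $\min\{n+1,K\}$ members.
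\end{theorem}

\begin{proof}
The construction is in Appendix~\ref{app:A}.
\end{proof}

\subsection{Universal Formulas for a Polynomial Scalar Input}

We now build two universal families of size $K$. For the first, fix any increasing homeomorphism $\lambda:\R\to(0,1)$, for instance
\begin{equation}\label{eq:lambda}
\lambda(u)=\frac12+\frac{u}{2\sqrt{1+u^2}},\quad
\lambda^{-1}(s)=\frac{2s-1}{2\sqrt{s(1-s)}} .
\end{equation}
Let $(a_1,b_1),\dots,(a_q,b_q)$ be the components of $\lambda(\Omega(p))$, from left to right. Their endpoints are $0$, $1$, or images of real roots of the $p_i$. Put
\begin{equation*}
\ell:=\sum_{l=1}^q(b_l-a_l),\qquad c_l:=\frac1\ell\sum_{l'\le l}(b_{l'}-a_{l'}),
\end{equation*}
and, for $j=1,\dots,K$, define $k_j^{\rm c}:=\lambda^{-1}(s_j)$, where
\begin{equation}\label{eq:kc}
s_j:=a_1+\frac{2j-1}{2K}\,\ell+\sum_{l=1}^{q-1}(a_{l+1}-b_l)\sat(j-Kc_l).
\end{equation}
In words, we cut $\lambda(\Omega(p))$ into $K$ consecutive pieces of equal measure, and $s_j$ is the centroid of the $j$th piece. There are at most $K-1$ gaps, so some piece is an interval and contains its centroid.

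For the second family, let $\psi(s):=e^{1/s}$ for $s<0$ and $\psi(s):=0$ for $s\ge0$. Define
\begin{equation*}
w(u):=e^{-u^2}\prod_{i=0}^{N-1}\psi(p_i(u)),\quad \mu_l:=\int_\R u^lw(u)\,du .
\end{equation*}
Let $k_1^{\rm g}<\dots<k_K^{\rm g}$ be the zeros of
\begin{equation}\label{eq:kg}
\Pi(u):=\det\begin{bmatrix}
\mu_0&\mu_1&\cdots&\mu_K\\
\vdots&\vdots&&\vdots\\
\mu_{K-1}&\mu_K&\cdots&\mu_{2K-1}\\
1&u&\cdots&u^K
\end{bmatrix}.
\end{equation}
These are the Gauss quadrature nodes of $w$.

\begin{theorem}\label{thm:2}
For all $N,d\ge1$, the following hold.
\begin{enumerate}[(i)]
\item The functions $k_1^{\rm c},\dots,k_K^{\rm c}$ are well defined and continuous on $\mathcal P$, and they form a universal family.
\item The functions $k_1^{\rm g},\dots,k_K^{\rm g}$ are well defined and $C^\infty$ on $\mathcal P$, and they form a universal family.
\end{enumerate}
Hence, for every single-input system of degree $d$, either family gives $K$ continuous feedback laws on $\mathcal X$, at least one of which satisfies \eqref{eq:ineq} at each $x\in\mathcal X$.
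\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:B}.
\end{proof}

\begin{remark}\rm
The hypotheses of \cite[Thm.~2]{wk} give $d=1$, $N=2$, and $\mathcal X=\R^n\setminus\{0\}$. Then $K=1$, and \eqref{eq:kc} yields the single continuous closed-form law $\lambda^{-1}((a_1+b_1)/2)$.
\end{remark}

\begin{remark}\rm
Continuous input bounds $u_-(x)<u<u_+(x)$ may be appended to \eqref{eq:ineq} without increasing $K$, because affine inequalities add no bounded components in Lemma~\ref{lem:1}. Appendix~\ref{app:B} shows that every law lies in the convex hull of $\Omega$, so all $K$ laws respect the bounds. In particular, if compatibility at small $x\neq0$ persists under $|u|<\rho(x)$, with $\rho$ continuous and $\rho(0)=0$, then all the laws tend to zero at the origin.
\end{remark}

Neither the size of the families nor the use of polynomial roots in \eqref{eq:kc} can be improved, in the following sense.

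\begin{corollary}\label{cor:opt}
For single-input systems of degree $d$:
\begin{enumerate}[(i)]
\item The least size of a continuous universal family is $K$.
\item The least $q$ such that every system on $\R^n$ with $\C\setminus\{0\}\subset\mathcal X$ has a complete family of $q$ continuous laws on $\C\setminus\{0\}$ is $\min\{n+1,K\}$.
\item For $N\ge2$, a finite universal family given by radicals exists if and only if $d\le4$, whether or not continuity is required.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof is given in Appendix~\ref{app:C}.
\end{proof}

To close the loop, take either family and define on $\mathcal X$
\begin{equation*}
\phi_j(x):=\max_iF_i(x,k_j(x)),\quad \phi(x):=\min_j\phi_j(x)<0 .
\end{equation*}
The \textit{hysteresis controller} chooses an index $\sigma$ with $\phi_\sigma(x)=\phi(x)$, applies $u=k_\sigma(x)$ until $\phi_\sigma(x)=\phi(x)/2$, and then chooses again.

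\begin{corollary}\label{cor:hyst}
Consider a single-input system of degree $d$ with $\C\setminus\{0\}\subset\mathcal X$. Every maximal solution $x:[0,T)\to\mathcal X$ of the hysteresis controller with $x(0)\in\C\setminus\{0\}$ satisfies \eqref{eq:ineq} at all times, lies in $\C^\circ$ for $t>0$, and tends to $0$ as $t\to T$. The origin is asymptotically stable. On each compact subset of $\C\setminus\{0\}$, the time between switches has a positive lower bound.
\end{corollary}

\begin{proof}
Along a solution, $\phi_\sigma\le\phi/2<0$, which is \eqref{eq:ineq}. So $V$ decreases, which gives stability. Whenever $h_i=0$, the one-sided time derivatives of $h_i$ are positive, so $h_i>0$ for $t>0$.

Within a compact subset of $\C\setminus\{0\}$, the speed is bounded, and the sets $\{\phi_j=\phi\}$ and $\{\phi_j=\phi/2\}$ are compact and disjoint. This bounds the time between switches from below. If $V$ did not tend to zero, the solution would stay in one such compact subset. Then $T=\infty$, and $\dot V\le-\alpha(|x|)$ would drive $V$ below zero, which is impossible.
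\end{proof}

\subsection{Safe Stabilization Without Pointwise Compatibility}

We return to the general system \eqref{eq:sys}, with inputs in a set $U\subset\R^m$ containing $0$. We say that \textit{relaxed compatibility} holds at $x$ if
\begin{equation}\label{eq:relaxed}
\forall\nu\in\Delta\quad\exists u\in U:\quad\sum_{i=0}^{N-1}\nu_iF_i(x,u)<0 .
\end{equation}
This follows from $\Omega(x)\cap U\neq\emptyset$. For control-affine systems with convex $U$, the two conditions are equivalent by the separation theorem. In general, \eqref{eq:relaxed} is strictly weaker; see Section~\ref{sec:examples}.

\begin{definition}[Scanning curve]\label{def:scan}\rm
A continuous map $\gamma:\R\to U$ \textit{scans} $U$ if, for each nonempty relatively open $O\subset U$, there are $L,\eta>0$ such that every closed interval of length $L$ contains an interval of length $\eta$ on which $\gamma\in O$.
\end{definition}

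Such curves can be written down without reference to the system. Let $\omega_1,\dots,\omega_m$ be rationally independent. By Kronecker's theorem, every forward orbit of the linear flow with these frequencies is dense in the torus. By compactness, every sufficiently long orbit segment therefore spends an interval of fixed length in any given ball. Hence $\gamma_l(\theta)=\sin(\omega_l\theta)$ scans $[-1,1]^m$. Composing with a continuous map scans any continuous image of the cube, such as a ball or a polytope. Likewise,
\begin{equation*}
\gamma_l(\theta)=\frac{\sin(\omega_l\theta)}{\cos^2(\omega_l\theta)+(1+\theta^2)^{-1}}
\end{equation*}
scans $\R^m$, because $\sin/\cos^2$ maps $(-\pi/2,\pi/2)$ onto $\R$ and $(1+\theta^2)^{-1}\to0$ as $|\theta|\to\infty$.

On $\C^\circ\setminus\{0\}$, put $G_0:=F_0/V$ and $G_i:=F_i/h_i$, and let $G$ be the vector of these $N$ functions. For $\varepsilon\in(0,1]$, the dynamic feedback is
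\begin{subequations}\label{eq:dyn}
\begin{align}
u&=\gamma(\theta),\\
\dot\theta&=S+\sqrt{1+S^2}+RB,&\theta(0)&=0,\\
\dot z_i&=-G_i(x,u)-Rz_i/\varepsilon,&z_i(0)&=\varepsilon,
\end{align}
\end{subequations}
where $i=0,\dots,N-1$ and
\begin{gather*}
S:=\sum_i\frac{G_i(x,u)}{z_i^3},\qquad B:=\sum_i\frac1{z_i^2},\\
R:=\sqrt{1+|f(x,u)|^2+|G(x,u)|^2}.
\end{gather*}
The state $z_i$ is the remaining allowance for violating the $i$th inequality. The phase $\theta$ moves quickly past inputs that drain the smallest allowances and lingers at inputs that restore them. The formula evaluates $f$ only at the applied input and needs no roots, quadrature, or optimization.

\begin{theorem}\label{thm:3}
Consider \eqref{eq:sys} with $f$ continuous. Assume that $\gamma$ scans $U$, that $\alpha_1,\dots,\alpha_{N-1}$ are locally Lipschitz, and that \eqref{eq:relaxed} holds on $\C^\circ\setminus\{0\}$. Fix any $\varepsilon\in(0,1]$. Every maximal solution of \eqref{eq:sys}, \eqref{eq:dyn} in $(\C^\circ\setminus\{0\})\times\R\times(0,\infty)^N$, defined on $[0,T)$, has the following properties.
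\begin{enumerate}[(i)]
\item For $0\le s\le t<T$ and all $i$,
\begin{equation}\label{eq:int}
\int_s^tG_i(x,u)\,d\tau<\varepsilon .
\end{equation}
Consequently,
\begin{align}
V(x(t))&\le V(x(s))\,e^{\varepsilon-\int_s^t\alpha(|x|)/V\,d\tau},\label{eq:V}\\
h_i(x(t))&\ge h_i(x(s))\,e^{-\varepsilon-\int_s^t\alpha_i(h_i)/h_i\,d\tau}.\label{eq:h}
\end{align}
\item For each compact $\mathcal S\subset\C^\circ\setminus\{0\}$, there is $\underline z>0$, independent of the solution, such that $\underline z\le z_i(t)\le\varepsilon$ whenever $x([0,t])\subset\mathcal S$.
\item $x(t)\to0$ as $t\to T$.
\end{enumerate}
Thus $x$ never reaches the boundary of $\C^\circ$, and $x=0$ is stable and attracts every initial state in $\C^\circ$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:D}.
\end{proof}

Up to the factors $e^{\pm\varepsilon}$, the bounds \eqref{eq:V}--\eqref{eq:h} are those obtained by integrating \eqref{eq:ineq}. The tolerance $\varepsilon$ need not be tuned to the system or the initial state.

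\begin{remark}\rm
For compact $U$, the nonstrict form of \eqref{eq:relaxed} is necessary for achieving \eqref{eq:int} with every $\varepsilon$. If it fails at $x_0\in\C^\circ\setminus\{0\}$, then there are $\nu\in\Delta$ and $c>0$ with $\nu\cdot G\ge c$ for all $u\in U$ and all $x$ in a ball about $x_0$. Whatever the input, a trajectory from $x_0$ stays in that ball for a fixed time $\tau_0>0$. Then \eqref{eq:int} forces $\varepsilon>c\tau_0$.
\end{remark}

\begin{remark}\rm
The cost of this generality is oscillation. For compact $U$, part (ii) bounds $\dot\theta$ while $x$ stays in $\mathcal S$. We claim no bound on $\dot\theta$ as $x\to0$, and no bound on the input amplitude when $U$ is unbounded.
\end{remark}

\section{Examples}\label{sec:examples}

\paragraph*{A Compatible Pair with No Continuous Law}
Consider
\begin{equation*}
\dot x=-x+x\,e(x,u),\qquad e(x,u):=u^3-3u+x(x-4),
\end{equation*}
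with $V=x^2/2$, $\alpha(s)=s^2/2$, $h_1=1+x$, and $\alpha_1(s)=s$. Then $F_0=x^2(e-1/2)$ and $F_1=-xe-1$. The cubic equation $e=0$ always has a real root, so the pair is compatible at every $x\neq0$.

For $x\ge2$, admissibility implies $|e|<1/2$. This forces $u>2$ at $x=2$ and $u<-2$ at $x=5$. A continuous law would thus equal $1$ at some $x'\in(2,5)$ and $-1$ at some $x''\in(x',5)$. That gives $x'(x'-4)>3/2$ and $x''(x''-4)<-3/2$, although $x(x-4)$ increases on $[2,5]$. So one continuous law cannot work. Theorem~\ref{thm:2} supplies three laws by radicals, and Corollary~\ref{cor:hyst} gives safe stabilization on $[-1,\infty)$.

\paragraph*{Incompatible Inequalities}
Consider a planar vehicle with heading input,
\begin{equation*}
\dot x=|x|\,(\cos u,\ \sin u),\qquad U=[-\pi,\pi].
\end{equation*}
Take $V=|x|^2/2$, $\alpha(s)=s^2/8$, the four barriers $1\pm x_1$, $1\pm x_2$, and $\alpha_i(s)=s/4$. In the safe square, the CBF inequalities force $|\dot x_1|,|\dot x_2|<1/2$. Since $|\dot x|=|x|$, no input is admissible at safe states with $|x|\ge1/\sqrt2$.

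However, $-x/4$ is a convex combination of the attainable velocities $\pm x$. Substituted for $f$, it gives $F_0=-|x|^2/8$ and $F_i=-1/4$. As each $F_i$ is affine in the velocity, \eqref{eq:relaxed} holds. With $\gamma(\theta)=\pi\sin\theta$, Theorem~\ref{thm:3} gives $V(x(t))\le e^{\varepsilon-t/4}V(x(0))$ and $h_i(x(t))\ge e^{-\varepsilon-t/4}h_i(x(0))$ from every nonzero point of the open square.

\section{Conclusion}\label{sec:conclusion}

For a polynomial scalar input, compatibility still leads to explicit safe stabilizers, with $N\lfloor d/2\rfloor+1$ continuous laws in place of one. No continuous universal family is smaller. Under relaxed compatibility and the other hypotheses of Theorem~\ref{thm:3}, a single dynamic formula handles general continuous dynamics, at the price of oscillation and of enforcing the inequalities only in integrated form. We have not determined the exact number of static laws for several polynomial inputs.

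\appendices

\section{Proof of Theorem~\ref{thm:1}}\label{app:A}

Let $r:=\min\{n,N\lfloor d/2\rfloor\}$, $V:=|x|^2/2$, $\alpha(s):=s^2/2$, and $\alpha_i(s):=s$. We must force $r+1$ laws. If $r=0$, take $f=-x$ and $h_i\equiv1$. Assume now that $r\ge1$.

\paragraph*{1) Admissible Intervals That Open Independently}
Let $Y$ be the set of $y=(y_0,\dots,y_r)$ with $\sum_jy_j=1$ and $y_j^2<2$ for all $j$. For $y\in Y$, define the affine functions of $u$
\begin{align*}
P_1^-&:=1+y_0^2u,\\
P_j^-&:=u-(j-1)-y_{j-1}^2/4,&&2\le j\le r,\\
P_j^+&:=j-y_j^2/4-u,&&1\le j\le r-1,\\
P_r^+&:=1-y_r^2(u-r),
\end{align*}
and the polynomials $P_j:=P_j^-P_j^+$, of degree at most two.

The factor $P_j^-$ is nondecreasing, $P_j^+$ is nonincreasing, and both are positive at $j-1/2$. So at every $u$ at least one factor is positive, and $\{P_j\ge0\}$ is the interval on which both are nonnegative. It follows that $\{u:P_j<0\ \forall j\}$ is the union of
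\begin{align*}
W_0&:=\{u:y_0^2u<-1\},\\
W_j&:=\{u:|u-j|<y_j^2/4\},\qquad1\le j\le r-1,\\
W_r&:=\{u:y_r^2(u-r)>1\}.
\end{align*}
Note that $W_j\ne\emptyset$ if and only if $y_j\ne0$. The points $1/2,\dots,r-1/2$ divide $\R$ into closed intervals $J_0,\dots,J_r$, and $W_j$ lies in the interior of $J_j$.

If $j<j'$, then $P_j>0$ implies $u<j$, while $P_{j'}>0$ implies $u>j'-1\ge j$. Thus at most one $P_j$ is positive at any $u$.

Let $N':=\min\{N,n\}$. Since $\lfloor d/2\rfloor\ge1$, we have $r\le N'\lfloor d/2\rfloor$. Split $\{1,\dots,r\}$ into possibly empty sets $I_0,\dots,I_{N'-1}$, each of size at most $\lfloor d/2\rfloor$, and put
\begin{equation*}
p_i:=-\prod_{j\in I_i}(-P_j).
\end{equation*}
Each $p_i$ has degree at most $d$ in $u$. At most one factor is negative, so $p_i<0$ if and only if $P_j<0$ for all $j\in I_i$. Therefore
\begin{equation}\label{eq:wells}
\{u:p_i<0\ \forall i\}=W_0\cup\dots\cup W_r\ne\emptyset .
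\end{equation}

\paragraph*{2) The System}
Set $y_j(x):=x_j-1$ for $1\le j\le r$, and $y_0(x):=1-\sum_{j\ge1}y_j(x)$. Consider the $r$-simplex
\begin{equation*}
\Sigma:=\{x:y_j(x)\ge0\ \forall j,\ x_l=1\ \forall l>r\}\subset[1,2]^n .
\end{equation*}
Let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ on $\Sigma$, and compactly supported in the open set $\{x_1>0,\ y(x)\in Y\}$. On this open set, define $v(x,u)\in\R^n$ by $v_{i+1}:=p_i+3$ for $1\le i<N'$, by $v_l:=0$ for $l>N'$, and by
\begin{equation*}
v_1:=\frac1{x_1}\Big(p_0+\frac{|x|^2}2-\sum_{l\ge2}x_lv_l\Big).
\end{equation*}
Then $f:=-x+\chi v$ is smooth, has the form \eqref{eq:poly}, and vanishes at $x=0$. Take $h_i:=3-x_{i+1}$ for $1\le i<N'$ and $h_i\equiv1$ for $i\ge N'$. Then $\Sigma\subset\C\setminus\{0\}$, and
\begin{align*}
F_0&=\chi p_0-(1-\chi)|x|^2/2,\\
F_i&=\chi p_i-3(1-\chi),\qquad1\le i<N',
\end{align*}
while $F_i=-1$ for $i\ge N'$. By \eqref{eq:wells}, the inequalities are compatible at every $x\ne0$. On $\Sigma$, we have $\Omega(x)=\bigcup_jW_j$.

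\paragraph*{3) The Lower Bound}
Let $k_1,\dots,k_q$ be continuous and complete on $\Sigma$, and put $\phi_l(x):=\max_iF_i(x,k_l(x))$. By compactness, $\min_l\phi_l\le-\delta$ on $\Sigma$ for some $\delta>0$. The closed sets
\begin{equation*}
Z_j:=\bigcup_{l=1}^q\{x\in\Sigma:k_l(x)\in J_j,\ \phi_l(x)\le-\delta\}
\end{equation*}
therefore cover $\Sigma$. If $x\in Z_j$, then some $k_l(x)$ lies in $W_j$, so $y_j(x)\ne0$.

We use the Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm} in the following form: if closed sets $Z_0,\dots,Z_r$ cover an $r$-simplex and each $Z_j$ misses the facet opposite the $j$th vertex, then they have a common point. At that point, each of the $r+1$ disjoint sets $W_j$ contains one of the $q$ values $k_l(x)$. Hence $q\ge r+1$. \qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:B}

\paragraph*{1) Completeness of $k^{\rm c}$}
Since $0\le\sat\le1$ and the gaps have total length $b_q-a_1-\ell$, formula \eqref{eq:kc} gives $a_1<s_j<b_q$. So $k_j^{\rm c}$ is well defined and lies in the convex hull of $\Omega(p)$.

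By Lemma~\ref{lem:1}, the list $c_1,\dots,c_{q-1}$ has at most $K-1$ entries. One of the $K$ disjoint open intervals $((j-1)/K,j/K)$ thus contains none of them. For this $j$, and with $c_0=0$, there is an $l$ such that
\begin{equation*}
c_{l-1}\le(j-1)/K<j/K\le c_l .
\end{equation*}
Then $\sat(j-Kc_{l'})$ equals $1$ for $l'<l$ and $0$ for $l'\ge l$. Using $a_1+\sum_{l'<l}(a_{l'+1}-b_{l'})=a_l-\ell c_{l-1}$, we obtain
\begin{equation*}
s_j=a_l+\ell\Big(\frac{2j-1}{2K}-c_{l-1}\Big)\in(a_l,b_l).
\end{equation*}
Hence $k_j^{\rm c}\in\Omega(p)$.

\paragraph*{2) Continuity of $k^{\rm c}$}
Let $M(p,s)$ be the Lebesgue measure of $\lambda(\Omega(p))\cap(0,s)$, divided by $\ell$. We claim that
\begin{equation}\label{eq:rep}
s_j=\int_0^1\sat\big(j-KM(p,s)\big)\,ds .
\end{equation}
The interval $(0,a_1)$ contributes $a_1$, and $(b_q,1)$ contributes $0$. The gap $[b_l,a_{l+1}]$ contributes $(a_{l+1}-b_l)\sat(j-Kc_l)$. On the components, $ds=\ell\,dM$, so together they contribute
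\begin{equation*}
\ell\int_0^1\sat(j-KM)\,dM=\frac{2j-1}{2K}\,\ell .
\end{equation*}
This proves \eqref{eq:rep}.

Let $p'\to p\in\mathcal P$. No $p_i$ is the zero polynomial, so the $p_i$ have finitely many roots. At every other $u$, the indicator of $\Omega(p')$ converges to that of $\Omega(p)$. Dominated convergence and $\ell>0$ give $M(p',s)\to M(p,s)$ for each $s$. A second application, to \eqref{eq:rep}, shows that $s_j$ is continuous, and hence so is $k_j^{\rm c}$.

\paragraph*{3) Smoothness of $k^{\rm g}$}
The function $\psi$ is smooth, and it and each of its derivatives are bounded. Each derivative of $u^lw(u)$ with respect to the coefficients of $p$ is therefore bounded by $e^{-u^2}$ times a fixed polynomial in $|u|$. So the moments are $C^\infty$ in $p$.

The weight $w$ is positive on $\Omega(p)$ and zero elsewhere. Hence the matrix $(\mu_{l+l'})_{l,l'=0}^{K-1}$ is positive definite, and $\Pi$ has degree $K$. For $l<K$, integrating \eqref{eq:kg} against $u^lw$ produces a repeated row. Thus
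\begin{equation}\label{eq:orth}
\int_\R\Pi\,Q\,w\,du=0\quad\text{whenever }\deg Q<K .
\end{equation}
If $\Pi$ changed sign at fewer than $K$ points, the monic polynomial $Q$ with simple zeros at exactly those points would violate \eqref{eq:orth}. So $\Pi$ has $K$ simple real zeros. They are $C^\infty$ in $p$ by the implicit function theorem.

\paragraph*{4) Completeness of $k^{\rm g}$}
No nonconstant real factor $D$ of $\Pi$ can be everywhere positive, or everywhere negative, on $\Omega(p)$. Otherwise, $Q=\Pi/D$ in \eqref{eq:orth} would give $0=\int DQ^2w\,du\ne0$.

Taking $D=u-t$ shows that every zero $t$ lies in the convex hull of $\Omega(p)$. Taking $D=(u-t)(u-t')$ shows that no bounded component of $\R\setminus\Omega(p)$ contains two zeros. There are at most $K-1$ such components and $K$ zeros, so some zero lies in $\Omega(p)$. \qed

\section{Proof of Corollary~\ref{cor:opt}}\label{app:C}

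\paragraph*{1) Universal Families}
Theorem~\ref{thm:2} gives a family of size $K$. A smaller one would contradict Theorem~\ref{thm:1} with $n=K$.

\paragraph*{2) Fixed Dimension}
By Theorems~\ref{thm:1} and~\ref{thm:2}, it remains to show that $n+1$ laws always suffice. The open sets $\{x:u\in\Omega(x)\}$, $u\in\R$, cover $\mathcal X\subset\R^n$. By Ostrand's theorem \cite{ostrand}, every open cover of a metric space of dimension at most $n$ is refined by a cover made of $n+1$ families, each consisting of pairwise disjoint open sets.

Let $\mathcal X_l$ be the union of the $l$th family. On it there is a locally constant function $\kappa_l$ with $\kappa_l(x)\in\Omega(x)$. By normality of $\mathcal X$, choose relatively closed sets $Z_l\subset\mathcal X_l$ that cover $\mathcal X$, and continuous functions $\chi_l$ on $\mathcal X$ that equal $1$ on $Z_l$ and are supported in $\mathcal X_l$. The $n+1$ functions $\chi_l\kappa_l$, extended by zero, are continuous and complete on $\mathcal X$.

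\paragraph*{3) Radicals}
If $d\le4$, the real roots of the $p_i$ are given by the formulas of Cardano and Ferrari. Sorting them and testing signs in the intervals that they determine yields $\Omega(p)$. So \eqref{eq:lambda}--\eqref{eq:kc} is a formula by radicals.

Now let $d\ge5$ and $N\ge2$, and suppose that a finite universal family by radicals exists. Testing its members in turn gives one program whose output always lies in $\Omega(p)$. Let $\mathbb K\subset\R$ be the countable field generated by the real and imaginary parts of its constants. Choose real $\xi_1,\dots,\xi_5$ algebraically independent over $\mathbb K$, and put $Q(u):=\prod_j(u-\xi_j)$.

Let $\mathbb F$ be the smallest subfield of $\mathbb C$ that contains $\mathbb K$ and the coefficients of $Q$ and is closed under taking all complex roots of its elements. It contains $\sqrt{-1}$ and is stable under conjugation. By the Abel--Ruffini theorem for the general quintic, it contains no $\xi_j$.

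For $t>0$, run the program on $p_0=Q-t$, $p_1=-Q-t$, and $p_i=-1$ for $i\ge2$. This tuple belongs to $\mathcal P$. Convergent Puiseux series in $t$ with coefficients in $\mathbb F$ form a field. That field is closed under real and imaginary parts and, by the binomial series, under taking roots. A real series has constant sign for small $t>0$. This fixes the outcome of each test and which series represents each principal root.

By induction along the program, the output is such a series $u(t)$ for all small $t>0$. Since $|Q(u(t))|<t$, the series is bounded. Its constant term is then a root of $Q$ lying in $\mathbb F$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:3}}\label{app:D}

The closed-loop vector field is continuous on the stated open domain, so maximal solutions exist.

\paragraph*{1) Integrated Inequalities}
At $z_i=\varepsilon$, we have $\dot z_i=-G_i-R<0$. So $0<z_i\le\varepsilon$ on $[0,T)$, and consequently $B\ge1$ and $|\dot z_i|\le2R$. Since $G_i\le-\dot z_i$,
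\begin{equation*}
\int_s^tG_i\,d\tau\le z_i(s)-z_i(t)<\varepsilon .
\end{equation*}
The bounds \eqref{eq:V}--\eqref{eq:h} follow from
\begin{equation*}
\frac{d\ln V}{dt}=G_0-\frac{\alpha(|x|)}V,\quad
\frac{d\ln h_i}{dt}=-G_i-\frac{\alpha_i(h_i)}{h_i}.
\end{equation*}
This proves (i).

\paragraph*{2) Estimates in the Phase Variable}
We have $\dot\theta\ge RB>0$ and $\dot\theta\ge2S$. We may therefore use $\theta$ as the independent variable, and we write a prime for $d/d\theta$. From $\dot B=2S+2RB/\varepsilon$, we get
\begin{equation}\label{eq:Bprime}
B'\le\frac{2S}{\dot\theta}+\frac2\varepsilon\le\beta:=1+\frac2\varepsilon .
\end{equation}
Define $\nu\in\Delta$ by $\nu_i:=z_i^{-3}/\sum_jz_j^{-3}$. Since $1/z_i\le\sqrt B$, we have $|(\ln z_i)'|\le2/\sqrt B$. Also,
\begin{equation*}
\nu_i'=3\nu_i\Big(\sum_j\nu_j(\ln z_j)'-(\ln z_i)'\Big).
\end{equation*}
Together with $|x'|\le1/B\le1/\sqrt B$, this gives
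\begin{equation}\label{eq:slow}
|x'|+\sum_i|\nu_i'|\le\frac{13}{\sqrt B}.
\end{equation}

\paragraph*{3) Decrease of $B$ Over One Scan}
Fix a compact $\mathcal S\subset\C^\circ\setminus\{0\}$. Condition \eqref{eq:relaxed} also holds with $G$ in place of $F$, because their components differ by positive factors independent of $u$. By continuity and compactness, there are a finite open cover $\mathcal W_1,\dots,\mathcal W_q$ of $\mathcal S\times\Delta$, nonempty bounded relatively open sets $O_1,\dots,O_q\subset U$, and $\delta>0$ such that
\begin{equation*}
\nu\cdot G(x,u)\le-\delta\quad\text{for }(x,\nu)\in\mathcal W_l,\ u\in O_l .
\end{equation*}
Let $\bar R\ge1$ bound $R$ on $\mathcal S\times\bigcup_lO_l$. Let $\varrho$ be a Lebesgue number of the cover for the metric $|x-\tilde x|+\sum_i|\nu_i-\tilde\nu_i|$. Choose $L,\eta$ as in Definition~\ref{def:scan}, valid for all the $O_l$. Finally, choose $b$ so large that
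\begin{equation}\label{eq:b}
b\ge\frac N{\varepsilon^2},\qquad\frac{13L}{\sqrt b}<\varrho,\qquad
\frac{\eta\delta\sqrt b}{\sqrt N\bar R}>\beta L .
\end{equation}

We claim that if $x\in\mathcal S$ and $B\ge b$ for all $\theta\in[a,a+L]$, then $B(a+L)<B(a)$. By \eqref{eq:slow} and \eqref{eq:b}, the pair $(x,\nu)$ stays in a single $\mathcal W_l$ on that interval. On a subinterval of length $\eta$, we have $\gamma(\theta)\in O_l$. There, the power mean inequality gives
\begin{equation*}
S\le-\delta\sum_iz_i^{-3}\le-\frac{\delta B^{3/2}}{\sqrt N}.
\end{equation*}
Since $S<0$, we have $S+\sqrt{1+S^2}\le1$, and so $\dot\theta\le2\bar RB$. By \eqref{eq:Bprime}, on the subinterval,
\begin{equation*}
B'\le\beta-\frac{\delta\sqrt b}{\sqrt N\bar R}.
\end{equation*}
Elsewhere, $B'\le\beta$. Integrating and using \eqref{eq:b} proves the claim.

\paragraph*{4) Bounds on the Controller States}
Initially, $B=N/\varepsilon^2\le b$. Suppose that $B$ first reaches $\bar B:=b+\beta L$ at phase $\theta_1$, with $x\in\mathcal S$ up to then. By \eqref{eq:Bprime}, $\theta_1\ge L$ and $B\ge b$ on $[\theta_1-L,\theta_1]$. The claim gives $B(\theta_1-L)>\bar B$, contradicting the choice of $\theta_1$. So $B<\bar B$ as long as $x$ stays in $\mathcal S$, and (ii) holds with $\underline z=\bar B^{-1/2}$.

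Moreover, $\dot\theta$ is a continuous function of $(x,u,z)$. It is thus bounded by a constant $\bar\omega$ on $\mathcal S\times O_1\times[\underline z,\varepsilon]^N$. Every phase interval of length $L$ contains one of length $\eta$ on which $u\in O_1$. While $x$ stays in $\mathcal S$, an increase of $\theta$ by $L$ therefore takes time at least $\eta/\bar\omega$, so $\theta$ cannot escape in finite time.

\paragraph*{5) Safety and Convergence}
By \eqref{eq:V}, $V(x(t))\le e^\varepsilon V(x(s))$ for $s\le t$. So $x$ is bounded and $x=0$ is stable. The same bound shows that (iii) holds if $\inf_{[0,T)}V=0$. Suppose instead that this infimum is positive.

If $T=\infty$, then $\alpha(|x|)/V$ has a positive lower bound, and \eqref{eq:V} gives $V\to0$, a contradiction.

If $T<\infty$, note that $\alpha_i(h_i)/h_i$ is bounded, because $h_i$ is bounded along the solution and $\alpha_i$ is locally Lipschitz with $\alpha_i(0)=0$. By \eqref{eq:h}, each $h_i$ is bounded away from zero. So $x$ stays in a compact $\mathcal S\subset\C^\circ\setminus\{0\}$. By Step~4, the full state $(x,\theta,z)$ then stays in a compact subset of the domain. This contradicts the maximality of $T$ and proves (iii). \qed

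\end{document}
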